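\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem*{theoremp}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{definition}{Definition}

\def\rr{\mathbb{R}}
\def\sph{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Exact Helly theorems characterize ellipsoids and balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the volume-preserving affine images of a convex body in $\rr^d$ satisfy an exact Helly theorem if and only if the body is an ellipsoid, and that its congruent copies do so if and only if it is a ball. This holds for copies contained in an intersection of convex sets, for copies that cover a set of points, and for Tverberg's theorem in place of Helly's. No regularity is assumed. We also give a negative answer to a problem of Sarkar, Xue, and Sober\'on on the contractibility of spaces of Banach--Mazur approximations.
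\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

By Helly's theorem, \textit{finitely many convex sets in $\rr^d$ share a point as soon as any $d+1$ of them do} \cite{Hel23}. Its quantitative versions ask for a large intersection. B\'ar\'any, Katchalski, and Pach \cite{BKP82} showed that if any $2d$ of the sets meet in volume at least one, then the volume of the whole intersection is bounded below in terms of $d$. See \cite{Nas16} for a bound of the form $d^{-O(d)}$ and \cite{Iva26} for a colorful version. For $d\ge2$ some volume is always lost, however large the subfamilies we check.

Sarkar, Xue, and Sober\'on showed that the loss disappears if the volume has to be certified by a \textit{witness} from a suitable class of sets. Their central example is the following one, whose first part is also due to Dam\'asdi.

\begin{theoremp}[Dam\'asdi \cite{Dam17}; Sarkar, Xue, Sober\'on \cite{SXS21}]
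Let $m=d(d+3)/2$, and consider ellipsoids of volume one in $\rr^d$. If any $m$ or fewer members of a finite family of convex sets contain a common such ellipsoid, then all members do. If any $m$ or fewer points of a finite set are covered by one, then the whole set is. Any $(r-1)(m+1)+1$ such ellipsoids can be split into $r$ parts whose convex hulls contain a common one.
\end{theoremp}

Their other witnesses, such as boxes and zonotopes, have prescribed directions. They relate their Helly numbers to the dimension of the space of witnesses, and they point out that their method breaks down for triangles in arbitrary position. The affine images of any convex body form a finite-dimensional space, so it is natural to ask which shapes can replace the ellipsoid. We show that none can. Throughout, $d\ge 2$, and a convex body is a compact convex set with non-empty interior.

\begin{theorem}[Characterization of ellipsoids]\label{thm-affine}
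Let $K\subset\rr^d$ be a convex body. Call the image of $K$ under a volume-preserving affine map a copy of $K$. The following are equivalent.
\begin{enumerate}
\item[(i)] $K$ is an ellipsoid.
\item[(ii)] There is an integer $m$ such that the intersection of a finite family of convex sets contains a copy of $K$ whenever the intersection of any $m$ or fewer of them does.
\item[(iii)] There is an integer $m$ such that a finite set is covered by a copy of $K$ whenever any $m$ or fewer of its points are.
\item[(iv)] There are integers $N\ge r\ge2$ such that any $N$ copies of $K$ can be split into $r$ parts whose convex hulls contain a common copy of $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Characterization of balls]\label{thm-congruent}
If a copy of the convex body $K$ means an image under an isometry, then each of {\rm(ii)}, {\rm(iii)}, and {\rm(iv)} holds if and only if $K$ is a Euclidean ball.
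\end{theorem}

The same proofs apply if only orientation-preserving maps are allowed. In contrast, the translates of every convex body satisfy (ii) and (iii) with $m=d+1$.

The covering question for congruent copies is an old one. In 1941, Robinson characterized the disc by (iii) with $m=3$ \cite{Rob41}. The failure of (iii) for regular polygons was a problem in the 1957 Putnam competition, and the question for general convex bodies and arbitrary $m$ is raised in \cite{HP12}. The closest earlier work is by Messina and Sober\'on \cite{MS22}. They proved approximate versions of (ii) for all $K$, and they disproved (ii) when $K$ meets the boundary of its smallest enclosing ellipsoid (or ball) in a set of measure zero. In a similar spirit, Dillon and Sober\'on showed that a norm has an exact Helly theorem for the diameter precisely when its unit ball is a polytope \cite{DS21}.

The counterexamples of Messina and Sober\'on use half-spaces tangent to the enclosing ball, and rotate $K$ away from any $m$ points of tangency. We use this idea in Lemma \ref{lem-interior}. It cannot handle a body such as a ball with a tiny cap removed. For that body, a fixed finite set of tangent half-spaces already excludes all larger similar or affine images. Our proof has three parts.

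\begin{itemize}
\item \textbf{A linearization.} A Helly theorem for $K$ implies one for a system of constraints that involves only the set $C$ of contact points of $K$ with its extremal ellipsoid or ball.
\item \textbf{An obstruction.} Suppose that a minimal John decomposition uses two boundary points of $C$ whose normals take part in a minimal balance of torques. Then we build systems with arbitrarily large Helly number.
\item \textbf{A variational argument.} If the obstruction never occurs, John decompositions can be deformed inside $C$ as freely as on the whole sphere. This freedom produces the obstruction, unless $C$ has no boundary.
\end{itemize}

We also settle a problem from \cite[Section 5.1]{SXS21}. Let $B$ be the Euclidean unit ball and $\mathcal P_d$ the set of symmetric positive definite matrices. The problem asks whether
\[
BM(K,M,\varepsilon)=\{(a,A)\in\rr^d\times\mathcal P_d:\ a+AK\subset M\subset a+(1+\varepsilon)AK\}
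\]
must be contractible, with simultaneous approximation by an ellipsoid as an intended application. The answer is negative even for $K=B$.

\begin{theorem}[Non-contractible spaces of approximations]\label{thm-bm}
For every $d\ge2$ there is a convex body $M\subset\rr^d$ such that $BM(B,M,1/40)$ is non-empty and not contractible.
\end{theorem}

Section \ref{sec-reduction} reduces Theorems \ref{thm-affine} and \ref{thm-congruent} to a statement about closed subsets of the sphere, which is proved in Section \ref{sec-sphere}. Section \ref{sec-bm} proves Theorem \ref{thm-bm}, and Section \ref{sec-remarks} contains consequences and questions.

\section{Reduction to the sphere}\label{sec-reduction}

We treat both theorems together. Put $t=1$ for congruent copies and $t=2$ for affine copies, and let $G$ be the corresponding group. We regard $G$ as a group of $(d+1)\times(d+1)$ matrices, and $\|\cdot\|$ is the operator norm.

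\subsection{Designs and Helly sets}

Let $\sph=\partial B$. Let $P$ be the space of functions on $\sph$ given by polynomials of degree at most $t$, let $\bar f$ be the mean of $f$ over $\sph$, and let $V=\{q\in P:\bar q=0\}$. The elements of $V$ are the functions
\begin{equation}\label{eq-q}
q(v)=\ip{Av}{v}+\ip{a}{v},
\end{equation}
where $A$ is symmetric with trace zero, and $A=0$ if $t=1$.

A \textit{design} consists of distinct points $u_1,\dots,u_n\in\sph$, its \textit{atoms}, and weights $c_i>0$ such that
\[
\sum_{i=1}^n c_if(u_i)=\bar f\qquad\text{for all }f\in P.
\]
Rotations take designs to designs. A set \textit{supports} a design if it contains the atoms.

We normalize $K$ by a similarity if $t=1$ and by an affine map if $t=2$. When studying (ii), we make $B$ the smallest ball ($t=1$) or the ellipsoid of least volume ($t=2$) containing $K$. When studying (iii), we make $B$ a largest ball or ellipsoid contained in $K$. In all four cases the \textit{contact set}
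\[
C=\partial K\cap\sph
\]
supports a design. For $t=1$ this is the familiar condition $0\in\conv C$, and for $t=2$ it is John's theorem \cite{Joh48,Bal97}. If $C=\sph$, then $K=B$.

A \textit{constraint} is an element $(v,\beta)\in\sph\times\rr$. A pair $(R,q)\in SO(d)\times V$ \textit{satisfies} it if
\[
v\notin RC\qquad\text{or}\qquad q(v)<\beta .
\]

\begin{definition}
A closed set $C\subset\sph$ is a Helly set if there are $m,L\ge1$ such that the following holds for all sufficiently small $\delta>0$ and every compact set $\Sigma$ of constraints. If any $m$ or fewer constraints of $\Sigma$ are satisfied by a common pair $(R,q)$ with $\|R-I\|\le\delta$, then some pair with $\|R-I\|\le L\delta$ satisfies all of $\Sigma$.
\end{definition}

\begin{theorem}[Linearization]\label{thm-linear}
If $K$ satisfies {\rm(ii)} or {\rm(iii)}, then the corresponding contact set is a Helly set.
\end{theorem}

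\begin{theorem}[Rigidity of Helly sets]\label{thm-sphere}
The only Helly set that supports a design is $\sph$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm-affine} and \ref{thm-congruent}]
Ellipsoids satisfy (ii)--(iv) by the theorem quoted in the introduction. For balls, apply the theorems of Helly and Tverberg \cite{Tve66} to the centers. Conversely, Theorems \ref{thm-linear} and \ref{thm-sphere} show that each of (ii) and (iii) forces $K=B$ after normalization.

Finally, (iv) implies (ii) with $m=N-1$ by the classical argument of Radon and Levi \cite{Lev51}. Let $F_1,\dots,F_n$ satisfy the hypothesis of (ii), with $n\ge N$. By induction on $n$, there are copies $K_i\subset\bigcap_{j\ne i}F_j$ for $i\le N$. Split them as in (iv). Each $F_j$ contains the convex hull of some part, and hence contains the common copy.
\end{proof}

\subsection{Proof of the linearization}

We first control the copies that are close to $K$.

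\begin{lemma}\label{lem-near}
There is $L_0$ such that, for small $\delta>0$, every copy of $K$ contained in $K+\delta B$ equals $gK$ for some $g\in G$ with $\|g-I\|\le L_0\delta$. If $0\in\inte K$, the same holds for copies that contain $(1-\delta)K$.
\end{lemma}

\begin{proof}
The maps in $G$ that send $K$ into a given compact set form a compact set. By comparing volumes, those that send $K$ into $K$ form its stabilizer $\Gamma$, a compact Lie group. Let $\mathfrak m$ be a complement of the Lie algebra of $\Gamma$ in that of $G$.

Suppose the first claim fails. Then there are $\delta_k\to0$ and copies $K_k\subset K+\delta_kB$ such that $gK=K_k$ implies $\|g-I\|>k\delta_k$. The maps defining these copies accumulate only at $\Gamma$. Passing to a subsequence, we can therefore write $K_k=g_kK$ with $g_k=\exp(s_k\xi_k)$, where $\xi_k\in\mathfrak m$ are unit vectors converging to some $\xi$, $s_k\to0^+$, and $\delta_k/s_k\to0$. Since $g_k$ is $e^{s_k}$-Lipschitz, induction gives
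\[
g_k^nK\subset K+n\delta_ke^{ns_k}B .
\]
Taking $n=\lfloor s/s_k\rfloor$ and $k\to\infty$ yields $\exp(s\xi)K\subset K$ for all $s>0$. So $\xi$ is in the Lie algebra of $\Gamma$, a contradiction.

If $(1-\delta)K\subset gK$ and $\delta\le1/2$, then $g^{-1}K\subset K+2\delta\diam(K)B$. Hence $g^{-1}=h\gamma$ with $\gamma\in\Gamma$ and $\|h-I\|=O(\delta)$. Then $gK=\gamma^{-1}h^{-1}\gamma K$, and the second claim follows because $\Gamma$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-linear}]
Let $m$ be as in (ii) or (iii), and let $\delta$ and $\Sigma\neq\emptyset$ satisfy the hypothesis in the definition. Since $\Sigma^m$ is compact, there are $\gamma>0$ and a finite list of pairs $(R,q)$ with $\|R-I\|\le\delta$ such that any $m$ constraints are satisfied by one listed pair in the stronger sense
\begin{equation}\label{eq-margin}
\dist(v,RC)>\gamma\qquad\text{or}\qquad q(v)<\beta-2\gamma .
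\end{equation}
This stays true if we add $\sph\times\{\beta_0\}$ to $\Sigma$ for a large $\beta_0$, and we do so. Below, $\varepsilon>0$ is small in terms of all these data, while $L$ depends only on $K$.

\textbf{Case (ii).} Here $K\subset B$. For $(v,\beta)\in\Sigma$, let
\[
F_{v,\beta}=\{x\in K+2\delta B:\ \ip xv\le1+\varepsilon(\beta-\gamma)\}.
\]
For a listed pair with $q$ as in \eqref{eq-q}, the copy $\varepsilon a+e^{\varepsilon A}RK$ lies in $K+2\delta B$. Its support function at $v\in\sph$ is at most
\[
\varepsilon\ip av+|e^{\varepsilon A}v|=1+\varepsilon q(v)+O(\varepsilon^2).
\]
On the set where $\dist(v,RC)\ge\gamma$, it stays below a constant smaller than $1$ as $\varepsilon\to0$. So this copy lies in $F_{v,\beta}$ whenever \eqref{eq-margin} holds.

By (ii) and compactness, one copy lies in all the sets $F_{v,\beta}$. By Lemma \ref{lem-near} and the polar decomposition, it has the form $b+DRK$ with $R\in SO(d)$, $\|R-I\|\le L\delta$, $D\in\mathcal P_d$, and $\det D=1$. If $t=1$, then $D=I$. Define $q\in V$ by
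\begin{equation}\label{eq-newq}
\varepsilon q(v)=\ip{Dv}v+\ip bv-\tfrac1d\tr D .
\end{equation}
If $(v,\beta)\in\Sigma$ and $v\in RC$, then $b+Dv\in F_{v,\beta}$. Since $\tr D\ge d$, we get $q(v)\le\beta-\gamma$. Thus $(R,q)$ satisfies $\Sigma$.

\textbf{Case (iii).} Here $B\subset K\subset\rho B$ for some $\rho$. Let $Y$ consist of the body $(1-2\rho\delta)K$ and the points $p_{v,\beta}=(1-\varepsilon(\beta-\gamma))v$ for $(v,\beta)\in\Sigma$. For a listed pair, consider the copy $\{x:e^{\varepsilon A}x+\varepsilon a\in RK\}$. Both $(1-2\rho\delta)K$ and $\{v\in\sph:\dist(v,RC)\ge\gamma\}$ are compact subsets of $\inte RK$, and
\[
|e^{\varepsilon A}p_{v,\beta}+\varepsilon a|=1+\varepsilon(q(v)-\beta+\gamma)+O(\varepsilon^2).
\]
So this copy contains $(1-2\rho\delta)K$, and it contains $p_{v,\beta}$ whenever \eqref{eq-margin} holds.

The maps $g\in G$ for which $gK$ contains a fixed $d$-simplex form a compact set. Hence (iii) implies that one copy covers $Y$. By Lemma \ref{lem-near}, it has the form $\{x:Dx+b\in RK\}$ with $R$ and $D$ as before and $\|D\|\le2$. If $v\in RC$, then $RK$ lies in the half-space $\ip xv\le1$. So
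\begin{equation}\label{eq-cover}
\ip{Dv}v+\ip bv\le1+\varepsilon(\beta-\gamma)\ip{Dv}v
\end{equation}
for all $(v,\beta)\in\Sigma$ with $v\in RC$. Averaging \eqref{eq-cover} with $\beta=\beta_0$ over a design on $RC$ gives $\frac1d\tr D\le1+2\varepsilon\beta_0$. As $\det D=1$, this forces $D\to I$ when $\varepsilon\to0$. For small $\varepsilon$, the right side of \eqref{eq-cover} is therefore less than $1+\varepsilon\beta$ throughout $\Sigma$. With $q$ as in \eqref{eq-newq}, the pair $(R,q)$ satisfies $\Sigma$.
\end{proof}

\section{Helly sets on the sphere}\label{sec-sphere}

In this section we prove Theorem \ref{thm-sphere}. We fix a Helly set $C$ that supports a design, together with its constants $m$ and $L$. Gradients of functions on $\sph$ are tangential.

\subsection{Critical points and interior designs}

\begin{lemma}\label{lem-critical}
Consider a design with atoms $u_1,\dots,u_n$ and weights $c_i$. Let $f\in P$ be non-zero, with $\nabla f(u_i)=0$ for all $i$ and $f(u_i)=0$ for $i\ge2$. Then $f(u_1)\ne0$. Moreover, $n=2$ if $t=1$, and $c_1=1/(d+1)$ if $t=2$.
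\end{lemma}

\begin{proof}
Every design has $n\ge2$, so $f$ is not constant. If $t=1$, then $f$ has exactly two critical points, and its values there are different.

Let $t=2$. Write $\hat u=(u,1)$ and $f(u)=\ip{F\hat u}{\hat u}$ with $F$ symmetric, and let $J=\operatorname{diag}(1,\dots,1,-1)$. If $f$ and $\nabla f$ vanish at $u_i$, then $F\hat u_i=\kappa_iJ\hat u_i$ for some $\kappa_i$. For $i\ne j$ we have $\ip{J\hat u_i}{\hat u_j}=\ip{u_i}{u_j}-1\ne0$, so the symmetry of $F$ shows that all these $\kappa_i$ have the same value $\kappa$. As $f\neq0$, the matrix $F-\kappa J$ has a non-zero row. It gives a non-zero affine function $\ell(u)=\ip bu+b_0$ that vanishes at every atom where $f$ does.

The mean of $\ell^2$ is positive, so $\ell(u_1)\ne0$ and hence $f(u_1)\ne0$. Applying the design to $\ell(u)$ and to $\ell(u)u$ gives $b_0=c_1\ell(u_1)$ and $b/d=c_1\ell(u_1)u_1$. Therefore $\ell(u_1)=(d+1)c_1\ell(u_1)$.
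\end{proof}

\begin{lemma}\label{lem-interior}
The interior of $C$ in $\sph$ supports a design. Moreover, for each $\beta_0$ there is $\Lambda>0$ such that every $q\in V$ with $q\le\beta_0$ on a rotated copy of $C$ is $\Lambda$-Lipschitz and satisfies $|q|\le\Lambda$ on $\sph$.
\end{lemma}

\begin{proof}
Since $RC$ supports a design, no pair $(R,q)$ satisfies all of $\sph\times\{0\}$. So for small $\delta$ there are constraints $(v_1,0),\dots,(v_m,0)$ that no pair with $\|R-I\|\le\delta$ satisfies simultaneously. The boundary $\partial C$ is closed and nowhere dense, so we can choose such an $R$ with no $v_j$ in $R\,\partial C$. Then no $q\in V$ is negative at all the $v_j$ that lie in $R\inte C$. By separation, a convex combination of the evaluations at those points vanishes on $V$. This is a design.

If the second claim failed, normalizing and taking a limit would give a non-zero $q\in V$ with $q\le0$ on $C$. It would vanish, together with its gradient, at all atoms of a design in $\inte C$. This contradicts Lemma \ref{lem-critical}.
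\end{proof}

\subsection{Normals and torques}

The set $C$ may be very irregular, so we use two standard notions from nonsmooth analysis \cite[Chapter 6]{RW98}. Let $u\in C$ and $\nu\perp u$, possibly $\nu=0$. We call $(u,\nu)$ a \textit{proximal normal} if there is $M$ such that
\[
\ip{\nu}{v-u}\le M|v-u|^2\qquad\text{for all }v\in C.
\]
A \textit{normal} is a limit of proximal normals. Both notions are invariant under positive scaling of $\nu$. By Taylor's formula, if a smooth function $F$ has a local minimum on $C$ at $u$, then $(u,-\nabla F(u))$ is a proximal normal.

The \textit{foot} of $(u,\nu)$ is $u$. Its \textit{torque} is the linear functional
\[
\tau(X)=\ip{Xu}{\nu}
\]
on skew-symmetric matrices, which is non-zero if $\nu\ne0$. A \textit{circuit} is a list of $k\ge2$ normals whose torques add up to zero, while any $k-1$ of these torques are linearly independent. Every linear relation with positive coefficients is a sum of such relations with minimal support. Hence every vanishing sum of non-zero torques decomposes into circuits, after scaling the vectors $\nu$.

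Let $E$ be the set of feet of the proximal normals with $\nu\ne0$.

\begin{lemma}\label{lem-classes}
The closure of $E$ contains $\partial C$. If $E$ is partitioned into classes so that every circuit of proximal normals has all its feet in one class, then there are at most $\binom d2$ classes.
\end{lemma}

\begin{proof}
Let $h(x)=\max_{u\in C}\ip xu$. If $x\in\sph$ and $u$ attains this maximum, put $\nu=x-\ip xu u$. Then $(u,\nu)$ is a proximal normal with $M=1/2$. Taking $x\notin C$ close to a given point of $\partial C$ proves the first claim.

We next show that the torques of proximal normals generate a convex cone that is a linear space. By separation, it suffices to show that if $\tau(X)\le0$ for all these torques, then $\tau(X)=0$ for all of them. At almost every $x\in\sph$, the Lipschitz function $h$ has derivative $\ip{Xx}u=-\ip{Xu}\nu\ge0$ in the direction $Xx$. So $h(e^{sX}x)\ge h(x)$ for $s\ge0$. Both sides have the same integral over $\sph$, so they are equal. Thus $C=\{x\in\sph:h(x)=1\}$ is invariant under all the rotations $e^{sX}$. The proximal inequality at $v=e^{sX}u$, with $s\to0$ from both sides, now gives $\tau(X)=0$.

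By decomposition into circuits, whenever torques of proximal normals add up to zero, so do the terms from each class. Choose non-zero torques $\tau_1,\dots,\tau_r$ from different classes. Each $-\tau_j$ is a sum of torques of proximal normals, and hence a sum of torques from the class of $\tau_j$. So is every real multiple of $\tau_j$. Therefore $\sum a_j\tau_j=0$ implies $a_j\tau_j=0$ for every $j$. The $\tau_j$ are linearly independent, and $r\le\binom d2$.
\end{proof}

\subsection{The obstruction}

A design is \textit{independent} if the evaluations at its atoms are linearly independent functionals on $P$. Two distinct points are \textit{linked} if both are atoms of one independent design supported by $C$.

\begin{lemma}\label{lem-key}
No two feet of a circuit are linked.
\end{lemma}

We will construct a path of pairs and a system of constraints with no solution near $R=I$, such that each constraint removes only a short piece of the path.

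\begin{proof}
Let $(w_j,\nu_j)$, $1\le j\le k$, be a circuit with torques $\tau_j$. Suppose that an independent design on $C$ has atoms $u_1=w_1$, $u_2=w_2$, $u_3,\dots,u_n$ and weights $c_i$. Put $e_1=1$, $e_2=-1$, and $e_j=0$ for $j\ge3$. By the two independence assumptions, there are a skew-symmetric $X$ and $q_0\in P$ with
\[
\tau_j(X)=e_j\quad(j\le k),\qquad c_iq_0(u_i)=-e_i\quad(i\le n).
\]
The design shows that $q_0\in V$. Scaling all the $\nu_j$ by a common factor, we may assume $\|X\|\le1$. Let $\beta_0=1+\max|q_0|$, let $\Lambda$ be given by Lemma \ref{lem-interior}, and put
\[
\sigma=\frac1{4m},\qquad \eta=\frac{\sigma}{k+2}.
\]

Choose proximal normals $(w_j',\nu_j')$ very close to $(w_j,\nu_j)$, and then choose $\delta$ very small. Define
\[
R_s=e^{s\delta X},\qquad O_j=\{v\in\sph:|v-w_j'|\le L\delta\},\qquad \ell_j(v)=\frac{\ip{v-w_j'}{\nu_j'}}{\delta}.
\]
The choices can be made so that
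\begin{align}
&\Lambda L\delta<\eta,\quad\text{and}\quad\Lambda|v-u_j|<\eta&&\text{for }v\in O_j,\ j=1,2,\label{eq-e1}\\
&\Big|\sum_{j=1}^k\ell_j(Rw_j')\Big|<\eta&&\text{for }\|R-I\|\le L\delta,\label{eq-e2}\\
&\ell_j(v)<e_js+\eta&&\text{for }v\in O_j\cap R_sC,\ s\in[0,1].\label{eq-e3}
\end{align}
Indeed, \eqref{eq-e1} is clear. For \eqref{eq-e2}, note that $(R-I)/\delta$ is within $O(\delta)$ of a skew-symmetric matrix of norm at most $L$, and that $\sum\tau_j=0$. For \eqref{eq-e3}, write $v=R_sv'$, so that $v'\in C$ and $|v'-w_j'|\le(L+1)\delta$. The proximal inequality gives
\[
\ell_j(v)=\frac{\ip{(R_s-I)v'}{\nu_j'}+\ip{v'-w_j'}{\nu_j'}}\delta\le s\ip{Xw_j'}{\nu_j'}+O(\delta).
\]

Let $\Sigma$ be the compact set formed by the following constraints:
\begin{enumerate}
\item[(a)] $(v,\beta_0)$ for all $v\in\sph$;
\item[(b)] $(v,\eta)$ for $|v-u_i|\le L\delta$ and $3\le i\le n$;
\item[(c)] $(v,-\Lambda)$ for $v\in O_j$ with $\ell_j(v)\ge\eta$ and $3\le j\le k$;
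\item[(d)] $\big(v,-(\ell_j(v)+\sigma)/c_j\big)$ for $v\in O_j$ and $j=1,2$.
\end{enumerate}

\textbf{Any $m$ constraints can be satisfied.} For $s\in[0,1]$ we have $\|R_s-I\|\le\delta$. The pair $(R_s,sq_0)$ satisfies (a), so $sq_0$ is $\Lambda$-Lipschitz. It satisfies (b) by \eqref{eq-e1} and (c) by \eqref{eq-e3}. If it violates a constraint of type (d), then $v\in R_sC$ and $c_jsq_0(v)\ge-\ell_j(v)-\sigma$. By \eqref{eq-e3} and \eqref{eq-e1},
\[
\ell_j(v)-\eta<e_js<\ell_j(v)+\sigma+\eta .
\]
Each constraint therefore excludes at most an interval of values of $s$ of length $\sigma+2\eta<1/m$. No $m$ such intervals cover $[0,1]$.

\textbf{The whole system cannot be satisfied.} Since $C$ is a Helly set, some pair $(R,q)$ with $\|R-I\|\le L\delta$ satisfies $\Sigma$. By (a), $q$ is $\Lambda$-Lipschitz and $q\ge-\Lambda$. Put $y_j=\ell_j(Rw_j')$, and note that $Rw_j'\in O_j\cap RC$. By (c), $y_j<\eta$ for $j\ge3$, so \eqref{eq-e2} gives $y_1+y_2>-(k-1)\eta$. By (d) and \eqref{eq-e1},
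\[
c_jq(Ru_j)<-y_j-\sigma+\eta\qquad(j=1,2).
\]
By (b), $q(Ru_i)<\eta$ for $i\ge3$. The rotated design now gives the contradiction
\[
0=\sum_{i=1}^nc_iq(Ru_i)<(k+2)\eta-2\sigma=-\sigma.\qedhere
\]
\end{proof}

\subsection{Deforming designs}

Fix an inner product on $P$. For $z=(c_1,\dots,c_n,u_1,\dots,u_n)\in\rr^n\times\sph^n$, define $\Phi(z)\in P$ by
\[
\ip{\Phi(z)}f=\sum_{i=1}^nc_if(u_i)-\bar f\qquad(f\in P).
\]
Designs are zeros of $\Phi$. The next lemma says that, at an independent design, the conditions $u_i\in C$ contribute nothing to the Lagrange multiplier rule.

\begin{lemma}\label{lem-lagrange}
Let $z^k\in\rr^n\times C^n$ converge to an independent design $z=(c,u)$, let $f_k\to f$ in $P$, and let $\lambda_k\to\lambda$ in $\rr$. Suppose that $z^k$ is a local minimum on $\rr^n\times C^n$ of a function that is smooth near $z^k$, and whose gradient at $z^k$ differs by $o(1)$ from that of $\lambda_kc_1-\ip{\Phi}{f_k}$. Then $f(u_1)=\lambda$, $f(u_i)=0$ for $i\ge2$, and $\nabla f(u_i)=0$ for all $i$.
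\end{lemma}

\begin{proof}
The derivatives with respect to the $c_i$ vanish at $z^k$, which gives the values $f(u_i)$ in the limit. The derivatives with respect to the $u_i$ show that each $(u_i,c_i\nabla f(u_i))$ is a normal. Their torques add up to zero, since
\[
\sum_ic_i\ip{Xu_i}{\nabla f(u_i)}=\frac{d}{ds}\Big|_{s=0}\sum_ic_if(e^{sX}u_i)
\]
and the last sum always equals $\bar f$. If some gradient were non-zero, we could extract a circuit whose feet are distinct atoms of $z$. This contradicts Lemma \ref{lem-key}.
\end{proof}

\begin{lemma}\label{lem-simplex}
The set $C$ supports an independent design whose atoms are two antipodal points if $t=1$, and the vertices of a $d$-simplex if $t=2$.
\end{lemma}

\begin{proof}
Let $n$ be the least number of atoms of a design on $C$. Every zero of $\Phi$ in $[0,1]^n\times C^n$ is then a design with exactly $n$ atoms and weights in $(0,1)$. It is independent, since a linear relation would let us shift the weights until one vanishes. Choose such a zero $z^*$ with $c_1^*$ least. Since we can permute the atoms, $c_1^*\le1/n$.

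Let $z^k$ minimize $c_1+k|\Phi(z)|^2+|z-z^*|^2$ on $[0,1]^n\times C^n$. The minimum is at most $c_1^*$. So every limit point of $(z^k)$ is a zero of $\Phi$ with $c_1+|z-z^*|^2\le c_1^*$, and hence $z^k\to z^*$. Multiply the minimized function by $\lambda_k=(1+2k|\Phi(z^k)|)^{-1}$, and put $f_k=-2k\lambda_k\Phi(z^k)$. Along a subsequence, $(\lambda_k,f_k)\to(\lambda,f)$ with $\lambda+|f|=1$, and Lemma \ref{lem-lagrange} applies. As $f(u_1^*)=\lambda$, we have $f\ne0$.

By Lemma \ref{lem-critical}, $n=2$ if $t=1$. If $t=2$, then $1/(d+1)=c_1^*\le1/n$, so $n\le d+1$. In this case the atoms do not lie in a hyperplane, because the square of a non-zero affine function has positive mean.
\end{proof}

\begin{lemma}\label{lem-perturb}
Let $z^*$ be an independent design on $C$ with $n$ atoms. Let $\Psi_k:\rr^n\times\sph^n\to P$ be smooth maps that converge to $\Phi$ in the $C^1$ norm near $z^*$. Then, for large $k$, the map $\Psi_k$ has a zero $z^k\in\rr^n\times C^n$, with $z^k\to z^*$.
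\end{lemma}

\begin{proof}
Let $\eta_k=|\Psi_k(z^*)|^{1/2}$, which tends to $0$. If $\eta_k=0$, take $z^k=z^*$. Otherwise, let $z^k$ minimize $|\Psi_k(z)|+\eta_k|z-z^*|^2$ on $\rr^n\times C^n$. Comparison with $z^*$ gives $|z^k-z^*|^2\le\eta_k$.

Suppose that $\Psi_k(z^k)\ne0$ infinitely often. Along a subsequence, $f_k=-\Psi_k(z^k)/|\Psi_k(z^k)|$ converges to a unit vector $f$. By Lemma \ref{lem-lagrange} with $\lambda_k=0$, both $f$ and $\nabla f$ vanish at every atom of $z^*$. This contradicts Lemma \ref{lem-critical}.
\end{proof}

\begin{corollary}\label{cor-add}
Given an independent design on $C$ and two points $w_1,w_2\in C$, there is a design whose set of atoms is $T\cup\{w_1,w_2\}$, where $T\subset C$ is an arbitrarily small perturbation of the original set of atoms.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem-perturb} with $\ip{\Psi_k}f=\ip\Phi f+(f(w_1)+f(w_2))/k$.
\end{proof}

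\subsection{Affine copies}

\begin{proof}[Proof of Theorem \ref{thm-sphere} for $t=2$]
We claim that any two distinct points $w_1,w_2\in C$ are linked. By Lemma \ref{lem-simplex} and Corollary \ref{cor-add}, there is a design on $C$ with set of atoms $T\cup\{w_1,w_2\}$, where $T$ is the vertex set of a $d$-simplex. We check that it is independent.

Let $b_0,\dots,b_d$ be the barycentric coordinates for $T$. The products $b_ib_j$ with $i<j$ belong to $P$ and vanish on $T$. A line meets $\sph$ at most twice, so a point $w\in\sph\setminus T$ has at least three non-zero coordinates. The vector $(b_i(w)b_j(w))_{i<j}$ is therefore non-zero. Even up to a scalar, it determines which coordinates are non-zero and their ratios $b_i/b_j=b_ib_l/(b_jb_l)$, so it determines $w$. Hence, in a linear relation between the evaluations at the atoms, the at most two atoms outside $T$ have coefficient zero. Testing on the $b_i$ shows that the other coefficients vanish too. This proves the claim.

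By Lemma \ref{lem-key}, all the feet of any circuit coincide. Lemma \ref{lem-classes}, with singletons as classes, gives $|\partial C|\le\binom d2$. Thus $\sph\setminus\partial C$ is connected; for $d=2$ we have removed at most one point. It is the disjoint union of the open sets $\inte C$ and $\sph\setminus C$. The first is non-empty by Lemma \ref{lem-interior}, so $C=\sph$.
\end{proof}

\subsection{Congruent copies}

For $t=1$, the atoms of an independent design are the vertices of a simplex, of any dimension, with the origin in its relative interior. In particular, antipodal points of $C$ are linked.

\begin{proof}[Proof of Theorem \ref{thm-sphere} for $t=1$]
\textbf{The case $d=2$.} Suppose $C\ne\sph$. Orient the circle, and call the components of $\sph\setminus C$ gaps. By Lemma \ref{lem-interior}, every gap has length less than $\pi$. At an endpoint of a gap, the unit tangent vector pointing into the gap gives a proximal normal. Initial and terminal endpoints have opposite torques. By Lemma \ref{lem-key}, the initial point of a gap is never linked to the terminal point of a gap.

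Let $U$ be a gap from $w_1$ to $w_2$. A point of $C$ in $-U$ would link $w_1$ and $w_2$, so $-U$ misses $C$. As this holds for all gaps, $C=-C$, and $-U$ is a gap with terminal point $-w_2$. Since $C$ is infinite and symmetric, it has a point $v$ in the open arc from $w_2$ to $-w_1$. The triangle with vertices $w_1,v,-w_2$ has the origin in its interior. So $w_1$ and $-w_2$ are linked, a contradiction.

\textbf{The case $d\ge3$.} By Lemma \ref{lem-simplex}, the set $Z=C\cap(-C)$ contains a pair $\{a,-a\}$. We first show that it contains another one. Suppose that $Z=\{a,-a\}$, and let
\[
S=\{v\in-C:|v-a|\le1\}.
\]
Apply Lemma \ref{lem-perturb} to the design on $\{a,-a\}$ and the maps $\Phi(c_1,c_2,Ru_1,u_2)$ with $R\to I$. For every $R$ close to $I$, we get $u_1,u_2\in C$ close to $a,-a$ with $Ru_1=-u_2$. So $RC$ meets $S$.

Take $\Lambda$ from Lemma \ref{lem-interior} for $\beta_0=1$, and let $\Sigma=(\sph\times\{1\})\cup(S\times\{-\Lambda\})$. For small $\delta$, no pair with $\|R-I\|\le L\delta$ satisfies $\Sigma$. Hence some $m$ constraints are not simultaneously satisfied by any pair $(R,0)$ with $\|R-I\|\le\delta$. This means that a fixed finite subset of $S$ meets $RC$ for all these $R$. Since $C$ is closed and $S\cap C=\{a\}$, we must have $a\in RC$ for all $R$ near $I$. So $a\in\inte C$, and likewise $-a\in\inte C$. Then $Z$ is infinite, a contradiction.

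Choose linearly independent $a,b\in Z$, and let $\Pi$ be the great circle through them. Let $w_1,w_2\in C$ be distinct and not both in $\Pi$. We claim that they are linked. This is clear if they are antipodal. Otherwise, their linear span misses $a$ or $b$, say $a$. Then $a,-a,w_1,w_2$ are affinely independent, and Corollary \ref{cor-add} gives an independent design with $w_1$ and $w_2$ among its atoms.

By Lemma \ref{lem-key}, we can apply Lemma \ref{lem-classes} with $E\cap\Pi$ as one class and the other points of $E$ as singletons. It gives $\partial C\subset\Pi\cup Y$ for a finite set $Y$. Each component of $\sph\setminus(\Pi\cup Y)$ is thus contained in $C$ or disjoint from it. If $d\ge4$, there is one component, and it meets $\inte C$. If $d=3$, there are two. Both meet $\inte C$, because an open set that supports a design does not lie in a closed hemisphere. In either case $C$ is dense, so $C=\sph$.
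\end{proof}

\section{Banach--Mazur approximations}\label{sec-bm}

We use a theorem of P. A. Smith \cite[Chapter III, Section 7]{Bre72}: \textit{if a finite $2$-group acts on a compact subset of a Euclidean space that has the mod $2$ \v{C}ech cohomology of a point, then the fixed set also has the cohomology of a point}. In particular, the fixed set is connected.

\begin{proof}[Proof of Theorem \ref{thm-bm}]
Let $r=4/5$ and $\lambda=41/40$, so that $2\lambda r=1+r^2$. Let $e$ be the first coordinate vector, and let $W_s=\{u\in\sph:\ip ue=s\}$. Fix $1<\rho<\lambda$, and define
\[
M_0=\{x\in\rho B:\ip xu\le1\text{ for all }u\in W_1\cup W_{r^2}\},\qquad M=\conv(M_0\cup\lambda'W_r),
\]
where $\lambda'>\lambda$ will be chosen close to $\lambda$. For $v\in W_r$ and $u\in W_1\cup W_{r^2}$,
\[
\lambda\ip vu\le\frac{41}{40}\cdot\frac{64+3\sqrt{369}}{125}<1 .
\]
So we may assume that all points of $M$ satisfy the linear inequalities defining $M_0$.

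\textbf{There are approximations centered on both sides of the origin.} For small $\theta\ne0$, let
\[
\beta=1-\frac{\theta r}\lambda,\qquad Q=\beta I+\Big(\theta^2-\frac\theta{\lambda r}\Big)ee^T,\qquad A_\theta=Q^{1/2}.
\]
For $u\in W_s$ we have
\[
\ip{Qu}u=(1-\theta s)^2-\frac\theta{\lambda r}(s-1)(s-r^2).
\]
The support function of $\theta e+A_\theta B$ is therefore $1$ on $W_1\cup W_{r^2}$. For small $\theta$, this gives
\[
\theta e+A_\theta B\subset M_0\subset\theta e+\lambda A_\theta B .
\]
For $v\in W_r$, let $z=v-(\theta/\lambda)e$. Then $\ip vz=\beta$ and $Qv=\beta z+\kappa e$, where $\kappa=\theta^2r(1-\lambda^{-2})>0$. Hence
\[
\ip{Q^{-1}z}z=1-\frac\kappa\beta\ip{Q^{-1}e}z<1
\]
for small $\theta$, because $\ip{Q^{-1}e}z\to r$ as $\theta\to0$. So $\lambda W_r$ lies in the interior of $\theta e+\lambda A_\theta B$. Fix a small $\theta>0$. If $\lambda'$ is close enough to $\lambda$, then both $(\theta e,A_\theta)$ and $(-\theta e,A_{-\theta})$ belong to $BM(B,M,1/40)$.

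\textbf{No approximation is centered at the origin.} Suppose $AB\subset M\subset\lambda AB$. Then $|Au|\le1$ on $W_1\cup W_{r^2}$ and $|Av|\ge\lambda'/\lambda>1$ on $W_r$. This is impossible, because the mean of $|Au|^2$ over $W_s$ is an affine function of $s^2$, and $r^4<r^2<1$.

The group of sign changes $\gamma$ of the last $d-1$ coordinates preserves $M$. It acts on the compact set $BM(B,M,1/40)$ by $(a,A)\mapsto(\gamma a,\gamma A\gamma)$. Every fixed point has $a\in\rr e$. Positive and negative multiples of $e$ occur among the fixed points, and zero does not. So the fixed set is disconnected, and by Smith's theorem $BM(B,M,1/40)$ is not contractible.
\end{proof}

\section{Final remarks and open problems}\label{sec-remarks}

\subsection{Several shapes}

Our proof uses (ii) only for convex sets inside an arbitrarily small neighborhood of $K$. As a result, allowing finitely many shapes gives no new exact theorems.

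\begin{corollary}
Let $K_1,\dots,K_n$ be convex bodies. The property of containing a volume-preserving affine image of some $K_i$ has a finite Helly number if and only if it is equivalent to containing an ellipsoid of a certain volume. The same holds for congruent copies and balls.
\end{corollary}

\begin{proof}
Only the direct implication needs proof. Discard, one at a time, any body that contains a copy of another remaining body. This does not change the property. By compactness, a small neighborhood of a remaining body $K_i$ contains no copy of the other remaining bodies. So the proof of Theorem \ref{thm-linear} applies to $K_i$, and $K_i$ is an ellipsoid (or a ball). Among two such bodies, one contains a copy of the other, so only one remains.
\end{proof}

\subsection{LP-type problems}

The linear-time algorithms of \cite{Wel91,SW92} for smallest enclosing balls and ellipsoids rely on the optimum being determined by a bounded number of the input points. Theorems \ref{thm-affine} and \ref{thm-congruent} show that no other convex body has this property. If $K$ is not a ball, then for every $m$ there is a finite set whose smallest enclosing similar copy of $K$ is strictly larger than that of any $m$ of its points. The same holds for affine images of least volume if $K$ is not an ellipsoid.

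\subsection{The size of the loss and other groups}

Let $\varepsilon_K(m)$ be the infimum of those $\varepsilon$ for which the hypothesis of (ii) guarantees a copy of $(1-\varepsilon)K$ in the whole intersection. It tends to zero as $m$ grows \cite{MS22}. Our proof chooses its scales by compactness and gives no explicit lower bound.

\begin{problem}
For affine copies, does $\varepsilon_K(m)$ have order $m^{-2/(d-1)}$ for every convex body $K$ that is not an ellipsoid?
\end{problem}

Section \ref{sec-sphere} uses the full rotation group, so the groups between translations and rigid motions remain to be understood.

\begin{problem}
Let $H\subset SO(d)$ be a closed connected subgroup. If the translates of the bodies $RK$ with $R\in H$ satisfy {\rm(ii)}, must some translate of $K$ be invariant under $H$?
\end{problem}

\end{document}
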